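\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Base}{\mathfrak C}
\newcommand{\id}{\mathsf{Id}}
\newcommand{\G}{\mathsf G}
\newcommand{\W}{\mathsf W}
\newcommand{\Lc}{\mathsf L}
\newcommand{\ex}{{\textstyle\coprod}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Cut Elimination for Unreliable Actions:\\ Exact Squares in Place of Comma Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
White proposed a classical sequent calculus for actions which may fail, and stated that it has cut elimination over functionally complete partial cartesian categories with weak comma objects. We study calculi of this kind over an arbitrary small 2-category, with an arbitrary choice of Beck--Chevalley squares. When finitely many squares are chosen for each cospan, we give necessary and sufficient conditions for cut elimination, both for White's left quantifier rule and for a guarded form of it. The conditions remain sufficient for infinite choices.

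White's theorem is false as printed whenever the base has a non-total morphism. The guarded calculus with pullback squares has cut elimination, Kripke completeness and interpolation over every functionally complete partial cartesian category, with or without comma objects. Over any small 2-category with comma objects, a countably branching guarded rule has cut elimination. Over the 2-categories of countable posets and of countable categories, no finite choice of squares suffices.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background}

\citet{W12} introduced a typed classical logic for actions which can fail. Its types are the objects of a category of partial maps. Each morphism $f$ gives a substitution operator $f^*$, and this has a left adjoint $\ex_f$. The left rule for $\ex$ contains a Beck--Chevalley condition for the comma squares of the base. The main theorem of that paper (Theorem~8, \S4.2) says that cut can be eliminated. White regards comma objects as necessary for the proof, and suggests as a conjecture that the result extends to general 2-categories.

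We ask what cut elimination requires of the base. We allow any small 2-category, and any choice $S$ of squares over its cospans. There are then two calculi: $\W_S$ has White's left rule, and $\G_S$ has a \emph{guarded} rule with a separate premise for failure. Our main result, Theorem~\ref{thm:main}, is this.
\begin{quote}
Suppose that $S$ has finitely many squares for each cospan. Then $\G_S$ has cut elimination if and only if $S$ is \emph{exact}, and $\W_S$ has cut elimination if and only if $S$ is exact and \emph{records failure}.
\end{quote}
Both conditions are factorisation properties in the base (Definition~\ref{def:exact}). They are sufficient without the finiteness assumption, and all calculi over a given base which satisfy them derive the same sequents.

The theorem has three consequences for White's programme.
\begin{enumerate}
\item Comma objects are not needed. Over a split restriction category, a finitely branching $\G_S$ with cut elimination exists just when the total maps have finite weak multipullbacks (Theorem~\ref{thm:partial}). This covers all of White's bases, and others which have no comma objects.
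\item The guard is needed. White's own calculus fails to eliminate cut as soon as one morphism is not total (Proposition~\ref{prop:white}). Thus we have to correct his theorem as well as extend it. Over finite sets and partial functions, no other finite choice of squares rescues his left rule.
\item The conjecture holds for a guarded rule with infinitely many premises, and countably many suffice when there are comma objects. It fails for every finitely branching $\G_S$ and $\W_S$ over countable posets (Theorem~\ref{thm:twocat}). Here we read the conjecture as a statement about derivability with classical fibres.
\end{enumerate}

The closest earlier result is the cut elimination theorem of \citet{W08}, for total maps and bases with finite limits. Cut is admissible over arbitrary mode theories in the framework of \citet{LSR} and in its multiple-conclusion extension by \citet{Mer}, and over arbitrary base categories in the calculus of \citet{CSZ}. Those systems have no Beck--Chevalley rule, which is the source of the difficulty here. Labelled calculi \citep{Neg} accommodate geometric frame conditions by letting a sequent speak of several worlds. Our sequents, like White's, are entailments in one fibre.

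A left rule with one premise for each member of a complete set of unifiers comes from the treatment of equality by Girard and \citet{SH}; see also \citet{MM}. For total maps, exactness is the categorical form of that completeness condition. We add partiality, 2-cells and the converse. The word ``exact'' is borrowed from \citet{Gui}. Necessary and sufficient conditions for cut elimination in a different class of calculi, propositional ones, were given by \citet{CT}. Completeness and interpolation for hyperdoctrines over 1-categories are treated by \citet{GM}. Our proofs adapt Sch\"utte's method of proof search and Maehara's method of interpolation \citep[see][]{Tak}.

\subsection{Worlds where Actions Fail}

Think of an action $f$ as a partial function on possible worlds. The proposition $f^*P$ says that if $f$ succeeds then $P$ holds afterwards, and $\ex_gP$ is the image of $P$ under $g$. So $f^*\ex_gP$ can be true at a world $a$ for two reasons: either $f$ fails at $a$, or $fa=gc$ for some $c$ satisfying $P$.

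A Beck--Chevalley condition replaces $f^*\ex_gP$ by $\ex_pq^*P$, for a square with projections $p$ and $q$. If $q$ is total, as in White's comma squares, this loses the first reason. For $P=\bot$, the first formula is true wherever $f$ fails, and the second is true nowhere. We must therefore either treat failure separately, or choose squares in which a failure of $f$ appears as a failure of $q$.

The 2-cells cause a second difficulty. A 2-cell $u\sqsubseteq v$ says that $u$ and $v$ are \emph{equal} wherever $u$ succeeds, and equality is symmetric. An equation $fa=gc$ may thus be forced by a zigzag of 2-cells, whereas a comma object accounts for a single 2-cell in a fixed direction. Exactness asks the squares to account for all zigzags.

\section{Bases and Exact Squares}
\subsection{Outline}

This section concerns the base alone. We first describe what follows from the assumption that certain actions succeed. We then define the two conditions on squares, and analyse them in restriction categories and in 2-categories with comma objects.

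\subsubsection{Notation}
Composition is written from right to left. If $D$ is a set of morphisms, then $Dh=\{dh\mid d\in D\}$. An equation between values of partial functions asserts that both sides are defined. Bases are small, so in the examples we take skeletons.

\subsection{Frames}

\begin{definition}
A \emph{base} $\Base$ is a category with a preorder $\sqsubseteq$ on each homset, preserved by composition, and with a set of morphisms called \emph{reliable}. A 2-category gives a base by putting $u\sqsubseteq v$ when there is a 2-cell $u\Rightarrow v$; the reliable morphisms may be chosen freely.

A \emph{frame} is a functor $\Psi$ from $\Base$ to sets and partial functions such that $\Psi v$ extends $\Psi u$ when $u\sqsubseteq v$, and $\Psi t$ is total when $t$ is reliable. The elements of the sets $\Psi A$ are \emph{worlds}. We write $ux$ for $\Psi(u)(x)$, and say that a set of morphisms is \emph{defined at $x$} if all its members are.
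\end{definition}

\begin{definition}
Let $D$ be a set of morphisms with domain $Y$. Let $U_D$ be the least set of morphisms with domain $Y$ which contains $D\cup\{\id_Y\}$ and satisfies:
\begin{enumerate}
\item[(U1)] if $hu\in U_D$, then $u\in U_D$;
\item[(U2)] if $u\in U_D$ and $t$ is reliable, then $tu\in U_D$;
\item[(U3)] if $u\in U_D$ and $u\sqsubseteq v$, then, for every $h$, $hu\in U_D$ iff $hv\in U_D$.
\end{enumerate}
Write $u\approx_Dv$ if there is a sequence $u=u_0,\dots,u_n=v$ in $U_D$, with $n\ge0$, whose consecutive terms are comparable under $\sqsubseteq$.
\end{definition}

Thus $u\approx_Du$ iff $u\in U_D$. The relation $\approx_D$ grows with $D$, and each instance of it has a justification which mentions only finitely many morphisms.

Let $F_D(B)$ be the set of $\approx_D$-classes $[u]$ of morphisms $u:Y\to B$ in $U_D$. Put $h[u]=[hu]$ if $hu\in U_D$, and leave $h[u]$ undefined otherwise.

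\begin{lemma}\label{lem:generic}
$F_D$ is a frame. Moreover, $u\approx_Dv$ iff, in every frame, $ux=vx$ at every world $x$ where $D$ is defined.
\end{lemma}
\begin{proof}
By (U3), composition with $h$ takes either all or none of the terms of a zigzag in $U_D$ into $U_D$. So the action is well defined. It is functorial by (U1), and reliable morphisms act totally by (U2). If $h\sqsubseteq h'$ and $hu\in U_D$, then $h'u\in U_D$ by (U3), and $[hu]=[h'u]$. Hence $F_D$ is a frame.

Suppose that $D$ is defined at a world $x$ of some frame. The morphisms defined at $x$ satisfy (U1)--(U3), so they include $U_D$. Comparable morphisms defined at $x$ agree there. This proves ``only if''. For ``if'', take $x=[\id_Y]$ in $F_D$.
\end{proof}

\begin{corollary}\label{cor:transfer}
If $u\approx_Dv$ and $\{r\}\cup Dr\subseteq U_{D'}$, then $ur\approx_{D'}vr$.
\end{corollary}
\begin{proof}
Apply the lemma at the world $[r]$ of $F_{D'}$.
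\end{proof}

\subsection{Systems of Squares}

\begin{definition}
A \emph{square} over a cospan $A\xrightarrow{f}B\xleftarrow{g}C$ is a triple $(p,q,E)$, where $p:V\to A$, $q:V\to C$, and $E$ is a finite set of morphisms with domain $V$, such that
\[ fp\approx_{E\cup\{fp\}}gq. \]
A \emph{system} $S$ assigns a set $S(f,g)$ of squares to each cospan. It is \emph{finitary} if all these sets are finite.

In a frame, a \emph{witness over} $a\in\Psi A$ consists of a square $(p,q,E)\in S(f,g)$ and a world $w$ such that $pw=a$ and $E$ is defined at $w$. The frame is an \emph{$S$-frame} if, for every cospan and whenever $fa=gc$, there is a witness over $a$ with $qw=c$.
\end{definition}

A square commutes wherever $E$ and $fp$ succeed. In particular, any lax square $fp\sqsubseteq gq$ is a square with $E=\emptyset$. For total maps and single squares, the $S$-frame condition is the usual set-theoretic form of Beck--Chevalley \citep[see][Lemma~2.14]{AG}.

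\begin{definition}\label{def:exact}
Let $S$ be a system.
\begin{enumerate}
\item $S$ is \emph{exact} if, whenever $D$ is finite and $fh\approx_Dgk$, there are $(p,q,E)\in S(f,g)$ and $m$ with
\[ pm\approx_Dh,\qquad qm\approx_Dk,\qquad Em\subseteq U_D. \]
In other words, $F_D$ is an $S$-frame for every finite $D$.
\item $S$ \emph{records failure} if, for every cospan $(f,g)$, there are $n\ge0$, squares $(p_i,q_i,E_i)\in S(f,g)$ and morphisms $m_i$, for $1\le i\le n$, such that
\begin{equation}\label{eq:fail}
p_im_i\approx_{D_{i-1}}\id_A,\qquad E_im_i\subseteq U_{D_{i-1}}\qquad(1\le i\le n)
\end{equation}
and $f\in U_{D_n}$. Here $D_i=\{q_1m_1,\dots,q_im_i\}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fail}
$S$ records failure iff, in every frame and for every cospan $(f,g)$, whenever $fa$ is undefined there is a witness over $a$ with $qw$ undefined.
\end{lemma}
\begin{proof}
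Suppose that $S$ records failure and $fa$ is undefined. By Lemma~\ref{lem:generic}, $D_n$ is not defined at $a$. Take the least $i$ with $q_im_ia$ undefined. Then $D_{i-1}$ is defined at $a$, so \eqref{eq:fail} makes $w=m_ia$ the required witness.

Conversely, call a finite sequence of squares and morphisms \emph{admissible} if it satisfies \eqref{eq:fail}. Admissible sequences are closed under concatenation, so their sets $D_n$ form a directed family. Let $D$ be its union. Suppose that $(p,q,E)$ and $[m]$ form a witness over $[\id_A]$ in $F_D$. Then $pm\approx_{D_n}\id_A$ and $Em\subseteq U_{D_n}$ for some admissible sequence. We can extend that sequence by this square and $m$. Hence $qm\in D$, and $q[m]$ is defined. Since this holds for every witness, the hypothesis shows that $f[\id_A]$ is defined. So $f\in U_{D_n}$ for some admissible sequence.
\end{proof}

\begin{example}\label{ex:all}
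The system of all squares is exact over any base: if $fh\approx_Dgk$, take the square $(h,k,D)$ and $m=\id$.

In an ordinary category, with the discrete order and all morphisms reliable, $\approx_D$ is equality. Every system then records failure, with $n=0$. A system is exact iff every commutative square factors through one of its members.
\end{example}

\subsection{Local Conditions for Exactness}
\subsubsection{Restriction Categories}

A \emph{restriction category} \citep{CL} assigns to each morphism $f$ an endomorphism $\overline f$ of its domain, subject to
\[ f\overline f=f,\qquad \overline f\,\overline g=\overline g\,\overline f,\qquad \overline{g\overline f}=\overline g\,\overline f,\qquad \overline gf=f\,\overline{gf}. \]
We put $f\sqsubseteq g$ if $f=g\overline f$, and call $f$ \emph{total} if $\overline f=\id$. We use the standard facts that $\overline{gf}=\overline{\overline gf}$, that total maps compose, and that $f$ is total if $gf$ is. The category is \emph{split} if each $\overline f$ can be written as $ij$ with $ji=\id$. We always regard it as a base whose reliable morphisms are the total ones.

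For each object $Y$ there is a frame $R_Y$. Its worlds are the total maps $y$ with domain $Y$, and $h$ sends $y$ to the composite $hy$ when this is total.

\begin{lemma}\label{lem:restr}
In a split restriction category, let $D$ be finite and let $ij$ split the composite of the idempotents $\overline d$, for $d\in D$. Then $u\approx_Dv$ iff $ui=vi$ and this morphism is total.
\end{lemma}
\begin{proof}
For $d\in D$ we have $\overline di=i$, so $di$ is total. Thus $D$ is defined at the world $i$ of $R_Y$, where $Y$ is the domain of $i$. Lemma~\ref{lem:generic} gives ``only if''.

Conversely, let $D$ be defined at a world $x$ of any frame. Since $d=d\overline d$ and $\overline d\sqsubseteq\id$, we have $\overline dx=x$ for each $d\in D$. So $ijx=x$. If $ui=vi$ is total, then $ux=(ui)(jx)=(vi)(jx)=vx$.
\end{proof}

A category has \emph{finite weak multipullbacks} if each cospan has finitely many cones such that every cone factors through one of them, not necessarily uniquely.

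\begin{proposition}\label{prop:restr}
Let $\Base$ be a split restriction category.
\begin{enumerate}
\item $S$ is exact iff, whenever $fh=gk$ is total, there are $(p,q,E)\in S(f,g)$ and $m$ such that $pm=h$, $qm=k$ and all members of $Em$ are total.
\item There is a finitary exact system iff the category of total maps has finite weak multipullbacks.
\item If $S$ records failure and $(f,g)$ is a cospan with $f$ not total, then $f\sqsubseteq g\tau$ for some $\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) By Lemma~\ref{lem:restr}, the stated condition is exactness for $D=\emptyset$. Assume it, and let $fh\approx_Dgk$, with $i$ and $j$ as in the lemma. Apply the condition to $hi$ and $ki$, obtaining a square and a morphism $m_0$. Then $m=m_0j$ satisfies $mi=m_0$, and the lemma shows that $m$ is as required.

(2) Let $S$ be finitary and exact, and let $f$ and $g$ be total. For each $(p,q,E)\in S(f,g)$, take $i,j$ as in the lemma for $D=E\cup\{fp\}$. Then $(pi,qi)$ is a cone of total maps. Given any cone $(h,k)$ of total maps, choose a square and $m$ by (1). For each $d\in D$ the morphism $dm$ is total, so $\overline dm=m\,\overline{dm}=m$. Hence $m=i(jm)$, and $(h,k)$ factors through $(pi,qi)$ by the total map $jm$.

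Conversely, given any cospan, split $\overline f=ij$ and $\overline g=i'j'$. The cospan $(fi,gi')$ is total. Let $S(f,g)$ consist of the squares $(ip,i'q,\emptyset)$, where $(p,q)$ ranges over a finite weak multipullback of that cospan. If $fh=gk$ is total, then $ijh=h$ and $i'j'k=k$. So $(jh,j'k)$ is a total cone over $(fi,gi')$, and its factorisation verifies (1).

(3) Since $f\notin U_\emptyset$, the sequence in Definition~\ref{def:exact} is nonempty. For its first term, $p_1m_1=\id$ and the members of $E_1m_1$ are total. Corollary~\ref{cor:transfer}, with $r=m_1$, gives $f\approx_{\{f\}}gq_1m_1$. By Lemma~\ref{lem:restr}, $f=gq_1m_1\overline f$.
\end{proof}

\subsubsection{2-Categories with Comma Objects}

In the next two propositions the reliable morphisms are arbitrary.

\begin{proposition}\label{prop:zigzag}
A 2-category with comma objects has an exact system in which every $S(f,g)$ is countable.
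\end{proposition}
\begin{proof}
For each nonempty word $\varepsilon_1\dots\varepsilon_n$ in the symbols $\sqsubseteq$ and $\sqsupseteq$ we construct a square. Start with $V_0=A$, $p=\id_A$ and $e_0=f$. For $0<i<n$, let $V_i$ be the comma object of $e_{i-1}$ and $\id_B$, taken in the direction $\varepsilon_i$. Let $e_i$ be its projection to $B$, and precompose $p,e_0,\dots,e_{i-1}$ with its projection to $V_{i-1}$. For $i=n$ do the same with $g$ in place of $\id_B$; call the projection to $C$ $q$, and put $e_n=gq$. On $V_n$ we have a zigzag $fp=e_0,\dots,e_n=gq$, so $(p,q,\{e_0,\dots,e_n\})$ is a square.

Suppose that $fh=u_0,\dots,u_n=gk$ is a zigzag in $U_D$. We may assume $n\ge1$. Take the square for its word of directions. The universal properties, applied in turn, give $m$ with $pm=h$, $qm=k$ and $e_im=u_i$. Since $h,k\in U_D$ by (U1), this proves exactness.
\end{proof}

\begin{proposition}\label{prop:fence}
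The 2-categories of countable posets and of countable categories have no finitary exact system.
\end{proposition}
\begin{proof}
Let $N$ be the discrete poset of positive integers. Let $B$ be the disjoint union, over $n\in N$, of the fences $B_n=\{b_0<b_1>b_2<\cdots b_n\}$. Let $f,g:N\to B$ send $n$ to the two ends of $B_n$.

For any square $(p,q,E)$ over $(f,g)$, the morphisms $fp$ and $gq$ are joined by a zigzag of 2-cells, of length $\ell$, say. For each object $v$ of $V$, the points $fp(v)$ and $gq(v)$ are then joined by at most $\ell$ comparisons. So $p(v)=q(v)\le\ell$. If $S(f,g)$ is finite, some $n$ therefore lies outside the images of all its first projections.

Let $h=k:1\to N$ pick out $n$, and let $D$ consist of the points $1\to B$ of $B_n$. Then $fh\approx_Dgk$. As $N$ is discrete, $pm\approx_Dh$ would imply $pm=h$, which is impossible.
\end{proof}

\section{The Sequent Calculus}

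Fix a base, and a countably infinite set of atoms of each type. The \emph{formulae of type $A$} are
\[ u^*X,\qquad u^*\bot,\qquad f^*\ex_gP,\qquad Q\to Q'. \]
Here $u,f:A\to B$ and $g:C\to B$ are morphisms, $X$ is an atom of type $B$, $P$ has type $C$, and $Q,Q'$ have type $A$. In the first three forms, $u$ or $f$ is the \emph{prefix}; identity prefixes are omitted. Substitution is defined by
\[ h^*(u^*Z)=(uh)^*Z,\qquad h^*(Q\to Q')=h^*Q\to h^*Q'. \]
We put $\lnot P=P\to\bot$, and define $\top$, $\land$ and $\lor$ as usual. Note that $h^*\lnot P$ is $h^*P\to h^*\bot$. We apply $h^*$ to sets elementwise, and write $E^*\bot=\{e^*\bot\mid e\in E\}$.

\subsection{The Rules}

A \emph{sequent} $\Gamma\vdash\Delta$ consists of a type and two finite sets of formulae of that type. Commas denote unions, so a principal formula may also belong to the context. In a side condition, $\approx$ means $\approx_D$, where $D$ is the set of prefixes of the members of the succedent of the conclusion. The following \emph{logical rules} are common to all our calculi.
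\begin{gather*}
\frac{u\approx v}{\Gamma,u^*X\vdash v^*X,\Delta}\;\mathrm{Ax}
\qquad
\frac{u\approx u}{\Gamma,u^*\bot\vdash\Delta}\;\bot\mathrm L
\qquad
\frac{\Gamma\vdash\tau^*P,\Delta\qquad f\approx g\tau}{\Gamma\vdash f^*\ex_gP,\Delta}\;\ex\mathrm R
\\[6pt]
\frac{\Gamma\vdash P,\Delta\qquad\Gamma,Q\vdash\Delta}{\Gamma,P\to Q\vdash\Delta}\;{\to}\mathrm L
\qquad
\frac{\Gamma,P\vdash Q,\Delta}{\Gamma\vdash P\to Q,\Delta}\;{\to}\mathrm R
\end{gather*}
There is one more logical rule, $\ex\mathrm L$, which depends on a system $S$. In the calculus $\W_S$ it is
\[
\frac{\bigl(p^*\Gamma,\,q^*P\vdash p^*\Delta,\,p^*\bot,\,E^*\bot\bigr)_{(p,q,E)\in S(f,g)}}{\Gamma,f^*\ex_gP\vdash\Delta}.
\]
For a single comma square this is White's rule; his Table~1 includes $p^*\bot$ in $p^*\Delta$. In the calculus $\G_S$ it is
\[
\frac{\Gamma,f^*\bot\vdash\Delta\qquad\bigl(p^*\Gamma,\,q^*P\vdash p^*\Delta,\,(fp)^*\bot,\,E^*\bot\bigr)_{(p,q,E)\in S(f,g)}}{\Gamma,f^*\ex_gP\vdash\Delta},
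\]
and we call the first premise the \emph{guard}. Both calculi also have weakening, substitution and cut:
\[
\frac{\Gamma\vdash\Delta}{\Gamma,\Gamma'\vdash\Delta,\Delta'}
\qquad
\frac{\Gamma\vdash\Delta}{h^*\Gamma\vdash h^*\Delta,h^*\bot}
\qquad
\frac{\Gamma\vdash P,\Delta\qquad\Gamma',P\vdash\Delta'}{\Gamma,\Gamma'\vdash\Delta,\Delta'}.
\]
By a \emph{calculus} we mean some $\G_S$ or $\W_S$, and we call it finitary if $S$ is. Derivations are well-founded trees. A derivation is \emph{logical} if it uses only logical rules.

\subsection{Cut Elimination}

A calculus \emph{has cut elimination} if every derivable sequent is derivable without cut.

Give subformulae their usual polarity: it is positive for members of the succedent, negative for members of the antecedent, and reversed on the left of $\to$. A sequent is \emph{positive} if it has no negative occurrence of $\ex$. In every rule except cut, a positive conclusion has positive premises. The conclusion of $\ex\mathrm L$ is never positive. So a cut-free derivation of a positive sequent makes no use of the squares. With cut, however, we can derive positive sequents which say a good deal about them.

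Fix a cospan $(f,g)$, and let $Z$ be an atom or $\bot$, of type $C$. For $s=(p,q,E)$ put
\[ N_s(Z)=q^*Z\land\bigwedge_{e\in E}\lnot(e^*\bot),\qquad \mathcal M(Z)=\{\ex_pN_s(Z)\mid s\in S(f,g)\}. \]

\begin{lemma}\label{lem:tests}
Let $S$ be finitary. If $D$ is finite and $fh\approx_Dgk$, then both $\G_S$ and $\W_S$ derive the positive sequent
\begin{equation}\label{eq:test1}
k^*X\vdash h^*\mathcal M(X),\ (fh)^*\bot,\ h^*\bot,\ D^*\bot.
\end{equation}
The calculus $\W_S$ also derives the positive sequent
\begin{equation}\label{eq:test2}
f^*\bot\vdash\mathcal M(\bot).
\end{equation}
\end{lemma}
\begin{proof}
The sequent $q^*Z\vdash N_s(Z),E^*\bot$ is a propositional tautology. It is derivable by the rules for $\to$, since the initial sequents it needs are instances of Ax and $\bot\mathrm L$. By $\ex\mathrm R$ with $\tau=\id$ we obtain $q^*Z\vdash p^*\ex_pN_s(Z),E^*\bot$. Weakening and $\ex\mathrm L$ now give
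\begin{equation}\label{eq:bc}
f^*\ex_gZ\vdash\mathcal M(Z),\ f^*\bot
\end{equation}
in both calculi; the guard is an instance of $\bot\mathrm L$. In $\W_S$ we can omit $f^*\bot$ from \eqref{eq:bc}.

Ax and $\ex\mathrm R$, with $\tau=k$, give $k^*X\vdash(fh)^*\ex_gX,D^*\bot$. Substitute $h$ in \eqref{eq:bc}, with $Z=X$, and cut: this gives \eqref{eq:test1}. Finally, $f^*\bot\vdash f^*\ex_g\bot$ is an instance of $\bot\mathrm L$. A cut with the stronger form of \eqref{eq:bc} gives \eqref{eq:test2}.
\end{proof}

\begin{definition}
$\G_S$ is \emph{adequate} if $S$ is exact. $\W_S$ is \emph{adequate} if $S$ is exact and records failure.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Lc$ be a calculus over any base.
\begin{enumerate}
\item If $\Lc$ is adequate, then every sequent derivable in $\Lc$ has a logical derivation in every calculus over that base. In particular, $\Lc$ has cut elimination, and all adequate calculi over the base derive the same sequents.
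\item If $\Lc$ is finitary and has cut elimination, even just for positive sequents, then $\Lc$ is adequate.
\end{enumerate}
\end{theorem}

The proof uses the semantics, and is given in Section~\ref{sec:complete}.

\section{Semantics}
\subsection{Definitions}

A \emph{model} is a frame together with a set $|X|\subseteq\Psi B$ for each atom $X$ of type $B$. At a world $x$:
\begin{itemize}
\item $u^*\bot$ is true iff $ux$ is undefined;
\item $u^*X$ is true iff $ux$ is undefined or lies in $|X|$;
\item $f^*\ex_gP$ is true iff $fx$ is undefined, or $fx=gc$ for some $c$ at which $P$ is true;
\item $\to$ has its classical truth table.
\end{itemize}
By induction, $h^*P$ is true at $x$ iff $hx$ is undefined or $P$ is true at $hx$.

A world \emph{refutes} $\Gamma\vdash\Delta$ if all of $\Gamma$ is true there and all of $\Delta$ is false. A sequent is \emph{valid} in a model if no world refutes it, and valid in a frame if it is valid in all models on that frame.

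\subsection{Soundness}

\begin{proposition}\label{prop:sound}
Every rule other than $\ex\mathrm L$ preserves validity in each model. The rule $\ex\mathrm L$ of $\G_S$ preserves validity in each model on an $S$-frame. So does that of $\W_S$, if $S$ records failure.
\end{proposition}
\begin{proof}
Suppose that $x$ refutes the conclusion. The prefixes of the succedent are then defined at $x$. By Lemma~\ref{lem:generic}, a side condition $u\approx v$ gives $ux=vx$. This is a contradiction for Ax and $\bot\mathrm L$. For $\ex\mathrm R$ it gives $fx=g(\tau x)$, so $P$ is false at $\tau x$, and $x$ refutes the premise. For substitution, $hx$ is defined and refutes the premise. The rules for $\to$, weakening and cut are classical.

Consider $\ex\mathrm L$. If $fx$ is defined, then $fx=gc$ with $P$ true at $c$. A witness over $x$ with $qw=c$ refutes the premise belonging to its square. If $fx$ is undefined, then in $\G_S$ the world $x$ refutes the guard. In $\W_S$, Lemma~\ref{lem:fail} gives a witness over $x$ with $qw$ undefined. Then $q^*P$ is true at $w$, and again $w$ refutes a premise.
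\end{proof}

\begin{corollary}\label{cor:positive}
A positive sequent with a cut-free derivation is valid in every frame.
\end{corollary}

\subsection{Completeness}\label{sec:complete}

We first deal with countable bases. The next lemma assumes nothing about the squares of the calculus.

\begin{lemma}\label{lem:search}
Let $\Lc'$ be a calculus over a countable base, and let $\Sigma$ have no logical derivation in $\Lc'$. Then $\Sigma$ is refuted in a frame which is an $S$-frame for every exact system $S$.
\end{lemma}
\begin{proof}
\emph{The search.} We construct sequents $\Sigma_n=(\Gamma_n\vdash\Delta_n)$ of types $A_n$, none with a logical derivation, and morphisms $r_n:A_{n+1}\to A_n$. We start with $\Sigma_0=\Sigma$. Writing $D_n$ for the set of prefixes of $\Delta_n$, we require
\begin{equation}\label{eq:chain}
r_n^*\Gamma_n\subseteq\Gamma_{n+1},\qquad r_n^*\Delta_n\subseteq\Delta_{n+1},\qquad r_n\in U_{D_{n+1}}.
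\end{equation}
For $l\ge n$, let $r_{nl}:A_l\to A_n$ be the composite.

A \emph{task} at stage $n$ is an application of ${\to}\mathrm L$, ${\to}\mathrm R$, $\ex\mathrm L$ or $\ex\mathrm R$ with conclusion $\Sigma_n$, whose principal formula is kept in the context. It is determined by that formula, its side, and possibly a morphism $\tau$. So there are countably many. A task at stage $n$ has a copy at each stage $l\ge n$, obtained by applying $r_{nl}^*$ to the formula and replacing $\tau$ by $\tau r_{nl}$. The side condition persists by \eqref{eq:chain} and Corollary~\ref{cor:transfer}.

By dovetailing, arrange that each task has a copy which is treated at some stage. To treat a task at stage $n$, let $\Sigma_{n+1}$ be one of its premises which has no logical derivation. Put $r_n=p$ if this premise belongs to a square $(p,q,E)$, and $r_n=\id$ otherwise. If no task is scheduled, repeat $\Sigma_n$. Then \eqref{eq:chain} holds, because $p$ or $fp$ is a prefix of the succedent of the premise for $(p,q,E)$.

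\emph{The frame.} By Corollary~\ref{cor:transfer}, $[u]\mapsto[ur_n]$ gives functions $F_{D_n}(B)\to F_{D_{n+1}}(B)$ which preserve all defined values of the action. Let $\Psi B$ be the colimit of this sequence of sets. A morphism acts on an element of the colimit if it acts on some representative, and then has the corresponding value.

Any finitely many equations which hold in $\Psi$ hold at a single stage. It follows that $\Psi$ is a frame, and that it is an $S$-frame whenever all the $F_{D_n}$ are. This is so for every exact $S$.

Let $x_n$ be the image of $[\id_{A_n}]$. Then $r_{nl}x_l=x_n$, each world has the form $\tau x_l$ for all large $l$, and
\begin{equation}\label{eq:limit}
ux_n=vx_n\quad\text{iff}\quad ur_{nl}\approx_{D_l}vr_{nl}\text{ for all large }l.
\end{equation}
Let $|X|$ consist of the defined values $ux_n$ with $u^*X\in\Gamma_n$, for any $n$.

\emph{Truth.} We show, for all $n$ together, that members of $\Gamma_n$ are true at $x_n$ and members of $\Delta_n$ are false there. The induction is on the number of occurrences of $\to$ and $\ex$, which substitution does not change. A formula has the same truth value at $x_n$ as its copy has at $x_l$, so we may pass to later stages freely. Note that $D_n$ is defined at $x_n$.
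\begin{itemize}
\item If $u^*\bot\in\Delta_n$, it is false because $u\in D_n$. If $u^*\bot\in\Gamma_n$ and $ux_n$ were defined, then by \eqref{eq:limit} some $\Sigma_l$ would be an instance of $\bot\mathrm L$.
\item If $u^*X\in\Gamma_n$, it is true by the choice of $|X|$. If $v^*X\in\Delta_n$, then $vx_n$ is defined. If it lay in $|X|$, then by \eqref{eq:limit} some $\Sigma_l$ would be an instance of Ax.
\item For an implication, pass to the stage at which its task is treated, and apply the inductive hypothesis to the new formulae.
\item Let $f^*\ex_gP\in\Delta_n$. Then $fx_n$ is defined. Suppose that $fx_n=gc$. For large $l$ we have $c=\tau x_l$ and $fr_{nl}\approx_{D_l}g\tau$. This gives a task for $\ex\mathrm R$, so a copy of $\tau^*P$ enters a later succedent. By induction, $P$ is false at $c$.
\item Let $f^*\ex_gP\in\Gamma_n$. We may assume that $fx_n$ is defined and that the task is treated at stage $n$. The chosen premise is not a guard, by the first case. So it belongs to a square $(p,q,E)$. Put $w=x_{n+1}$. Then $pw=x_n$, and $E\cup\{fp\}$ is defined at $w$. By Lemma~\ref{lem:generic}, $g(qw)=fx_n$. By induction $q^*P$ is true at $w$, so $P$ is true at $qw$.
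\end{itemize}
Hence $x_0$ refutes $\Sigma$.
\end{proof}

A L\"owenheim--Skolem argument removes the countability assumption. A \emph{sub-base} is a subcategory with the inherited preorders and reliable morphisms.

\begin{lemma}\label{lem:LS}
Let $\Lc$ be an adequate calculus and $\Lc'$ any calculus over $\Base$. Every countable set of morphisms lies in a countable sub-base $\Base_0$ with the following properties. Keeping only the squares which lie in $\Base_0$ gives calculi $\Lc_0$ and $\Lc_0'$ over $\Base_0$, and:
\begin{enumerate}
\item $\Lc_0$ is adequate;
\item a sequent over $\Base_0$ which is derivable in $\Lc$ is derivable in $\Lc_0$;
\item a sequent with a logical derivation in $\Lc_0'$ has one in $\Lc'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Make the following choices in $\Base$.
\begin{enumerate}
\item[(a)] For each instance of $u\approx_Dv$ with $D$ finite, choose a finite justification.
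\item[(b)] For each instance of the conditions defining adequacy of $\Lc$, choose the squares and morphisms which it asserts to exist.
\item[(c)] For each sequent derivable in $\Lc$, choose the last inference of a derivation of least ordinal height. Record its premises and parameters, unless it is $\ex\mathrm L$.
\item[(d)] For each application of $\ex\mathrm L$ in $\Lc'$ in which the premise for some square has no logical derivation, choose such a square.
\end{enumerate}
Each choice assigns finitely many morphisms to a finite piece of data. There are only countably many such data over a countable subcategory. Closing under these choices, identities and composition for $\omega$ steps gives $\Base_0$.

By (a), the relations $\approx_D$ of $\Base_0$, for finite $D$, are restrictions of those of $\Base$. So squares and side conditions have the same meaning in both. Now (1) follows from (b), and (2) follows from (c) by induction on height. For (3), use induction on the derivation. The only nontrivial case is $\ex\mathrm L$. By (d), if the premises for the squares in $\Base_0$ have logical derivations in $\Lc'$, then so do the premises for all the squares.
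\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Let $\Sigma$ be derivable in $\Lc$, and let $\Lc'$ be any calculus over the base. Choose $\Base_0$ by Lemma~\ref{lem:LS}, so that $\Sigma$ is a sequent over it. Let $S_0$ be the system of $\Lc_0$. It is exact, and by Proposition~\ref{prop:sound} $\Sigma$ is valid in all $S_0$-frames. By Lemma~\ref{lem:search}, $\Sigma$ has a logical derivation in $\Lc_0'$, and hence in $\Lc'$.

(2) By Corollary~\ref{cor:positive}, the sequents which Lemma~\ref{lem:tests} derives in $\Lc$ are valid in every frame. Let $D$ be finite and $fh\approx_Dgk$. Evaluate \eqref{eq:test1} at $[\id]$ in $F_D$, with $|X|=\{[k]\}$. The antecedent is true, while $(fh)^*\bot$, $h^*\bot$ and the members of $D^*\bot$ are false. So some $\ex_pN_s(X)$ is true at $[h]$. This gives a witness $w$ over $[h]$ at which $q^*X$ is true. Since $E\cup\{fp\}$ is defined at $w$, so is $gq$. Hence $qw$ is defined, and equals $[k]$. Thus $S$ is exact.

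If $\Lc=\W_S$, then \eqref{eq:test2} is also valid in every frame. This says that, whenever $fa$ is undefined, there is a witness over $a$ with $qw$ undefined. By Lemma~\ref{lem:fail}, $S$ records failure.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\Lc$ be an adequate calculus with system $S$. Suppose that $S$ is finitary or that the base is countable. Then a sequent is derivable iff it is valid in all $S$-frames.
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}, and completeness for countable bases is Lemma~\ref{lem:search}. Let $S$ be finitary, and let $\Sigma$ be underivable. A model on an $S$-frame, together with a world refuting $\Sigma$, can be described by a first-order theory. We use a unary predicate for each object and atom, a binary relation for each morphism, and one constant.

A finite part of this theory mentions finitely many morphisms. Put them in a sub-base given by Lemma~\ref{lem:LS}, with $\Lc'=\Lc$. Over that sub-base $\Sigma$ has no logical derivation, so Lemma~\ref{lem:search} gives a model of the finite part. The result follows by compactness.
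\end{proof}

\section{Applications}
\subsection{Categories of Partial Maps}

White's bases are functionally complete partial cartesian categories. Such a category is a split restriction category whose total maps form a category with finite limits; see \citet[Lemma~2.3]{Car} and the account in \citet[\S2.2]{W12}. White also assumes \emph{weak comma objects}. These are lax squares $fp\sqsubseteq gq$, with $p$ and $q$ total, such that whenever $fh\sqsubseteq gk$ there is a unique $m$ with $pm=h\overline k$ and $qm=k\overline h$.

\begin{theorem}\label{thm:partial}
Let $\Base$ be a split restriction category, with its total maps reliable.
\begin{enumerate}
\item Some finitary $\G_S$ has cut elimination iff the total maps have finite weak multipullbacks.
\item If $\Base$ is a functionally complete partial cartesian category, then $\G_S$ has cut elimination when $S(f,g)$ consists of the pullback of the total parts of $f$ and $g$. If weak comma objects exist, they may be used instead, and give the same derivable sequents.
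\item If $\Base$ is the category of finite sets and partial functions, then no finitary $\W_S$ has cut elimination.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:restr}. Part (1) is immediate. In (2), the pullbacks are the squares constructed in the proof of that proposition, and weak comma squares satisfy its first condition by definition. For (3), let $f:2\to1$ be defined at exactly one point, and let $g:\emptyset\to1$. Then $f$ is not total, and there is no $\tau$ with $f\sqsubseteq g\tau$. So no system records failure.
\end{proof}

These guarded calculi do allow actions to fail. Each $R_A$ is an $S$-frame when $S$ is exact, so $\vdash\lnot(f^*\bot)$ is derivable only if $f$ is total.

\begin{example}
Finite-dimensional real vector spaces, with linear maps defined on subspaces, form a functionally complete partial cartesian category. So Theorem~\ref{thm:partial}(2) applies. But weak comma objects do not exist. Let $f=g:\mathbb R\to0$ have domain $\{0\}$. A comma object would have total linear projections with $\ker p\subseteq\ker q$. The pairs $(\id,\id)$ and $(\id,0)$ would factor through it. So $(p,q)$ would take the values $(1,1)$ and $(1,0)$, and hence $(0,1)$, a contradiction.
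\end{example}

\subsection{General 2-Categories}

\begin{theorem}\label{thm:twocat}
For any choice of reliable morphisms:
\begin{enumerate}
\item over every small 2-category, $\G_S$ has cut elimination when $S$ is the system of all squares;
\item if the 2-category has comma objects, the same sequents are derivable, without cut, using countably many squares for each cospan;
\item over the 2-category of countable posets, or of countable categories, no finitary $\G_S$ or $\W_S$ has cut elimination.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to Example~\ref{ex:all}, Proposition~\ref{prop:zigzag} and Proposition~\ref{prop:fence} respectively.
\end{proof}

The 2-categories in (3) have comma objects and a final object. So ``countably many'' in (2) cannot be improved to ``finitely many''.

\subsection{Interpolation}

\begin{theorem}
Suppose that a finitary adequate calculus derives $P\vdash Q$. Then it derives $P\vdash J$ and $J\vdash Q$ for some $J$ whose atoms occur in both $P$ and $Q$.
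\end{theorem}
\begin{proof}
Let $S$ be the system. By Theorem~\ref{thm:main}, $P\vdash Q$ has a logical derivation in $\G_S$. Write a sequent of this derivation in any way as a union of two halves $\Gamma_1\vdash\Delta_1$ and $\Gamma_2\vdash\Delta_2$. By induction we find a formula $J$, whose atoms occur in both halves, with this property: in models on $S$-frames, $J$ is true wherever the first half is refuted and false wherever the second is. Theorem~\ref{thm:complete} then gives the result.

Let $\delta_i$ be the conjunction of the formulae $\lnot(u^*\bot)$, over the prefixes $u$ of $\Delta_i$. It is true wherever the $i$th half is refuted. If $J$ works at the worlds satisfying $\delta_1\land\delta_2$, then $\delta_1\land(\delta_2\to J)$ works at all worlds. So we need only consider worlds at which the side condition of the last rule holds as an equation. Since exchanging the halves negates $J$, we may assume that the principal formula (for an axiom, the one in the antecedent) is in the first half.

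For Ax with $v^*X$ in the second half, take $J=u^*X$. For the other cases of Ax, and for $\bot\mathrm L$, take $J=\bot$. For the remaining rules, divide the context of each premise as in the conclusion, and put the new formulae in the first half. For ${\to}\mathrm R$ and $\ex\mathrm R$, keep the interpolant of the premise. For ${\to}\mathrm L$, take the disjunction of the two interpolants.

For $\ex\mathrm L$, let $J_0$ come from the guard and $J_s$ from the premise for $s=(p,q,E)$. Put
\[ J=J_0\lor\bigvee_{s\in S(f,g)}\ex_pJ_s. \]
Suppose that $x$ refutes the first half. As in Proposition~\ref{prop:sound}, either $x$ refutes the first half of the guard, or a witness over $x$ refutes the first half of its premise. So $J$ is true at $x$. Suppose that $x$ refutes the second half. Then it refutes the second half of the guard, and every $w$ with $pw=x$ refutes the second half of the premise for $s$. So $J$ is false at $x$.
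\end{proof}

\section{White's Calculus}
\subsection{Two Counterexamples}

Our side conditions take the place of White's rules for 2-cells. To show that the negative results do not depend on this change, we now work with the rules as they are printed in Tables~2 and~3 of \citet{W12}.

White's formulae can be interpreted in our models by reading his connectives as abbreviations. All his rules except $\ex\mathrm L$ then preserve validity in every model. For the sentential rules, and those for composites and identities, this follows from the truth condition for $h^*P$. Substitution is sound because a substituted succedent is never empty. The rules $\sqsubseteq\!\mathrm L$, $\sqsubseteq\!\mathrm R$, $\ex\mathrm R$ and cut are sound because $f\sqsubseteq g$ makes $g^*P$ imply $f^*P$. Finally, a world refuting the conclusion of his rule
\[ \frac{f\sqsubseteq g\qquad\Gamma,g^*\Gamma'\vdash g^*\Delta',\Delta}{\Gamma,f^*\Gamma'\vdash f^*\Delta',\Delta}\;\sqsubseteq\!\mathrm{LR} \]
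is one where $f$ is defined and equal to $g$, so it refutes the premise. His rules other than cut also take positive conclusions to positive premises. Hence Corollary~\ref{cor:positive} holds for his calculus.

\begin{proposition}\label{prop:white}
Let $\Base$ be a functionally complete partial cartesian category with weak comma objects. If some morphism is not total, then White's calculus over $\Base$ does not have cut elimination.
\end{proposition}
\begin{proof}
Let $I$ be the unit object, and write $!_A:A\to I$ for the unique total map. Composing a non-total morphism with such a map gives a non-total $f:A\to I$. Let $p:V\to A$ and $q:V\to I$ be the projections of the comma object of $f$ and $\id_I$. Both are total, so $q={!_A}\,p$. Thus $q^*\bot\vdash p^*\,{!_A^*}\bot$ follows from an axiom by the rule for composites. Using $\ex\mathrm R$ with $\tau=f$, we derive
\[
\dfrac{\dfrac{f^*\bot\vdash f^*\bot}{f^*\bot\vdash f^*\ex_{\id}\bot}\;\ex\mathrm R
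\qquad
\dfrac{q^*\bot\vdash p^*\,{!_A^*}\bot}{f^*\ex_{\id}\bot\vdash{!_A^*}\bot}\;\ex\mathrm L}
{f^*\bot\vdash{!_A^*}\bot}\;\mathrm{cut}.
\]
The conclusion is positive, and is refuted at the world $\id_A$ of $R_A$. So it has no cut-free derivation.
\end{proof}

\begin{remark}
The hypotheses hold for finite sets and partial functions. There the comma object consists of the pairs $(a,c)$ such that $fa$ is undefined or equals $gc$. The example also locates an error in White's proof. Case~10 of his inversion lemma passes from $\Gamma,f^*P\vdash\Delta$ to $\Gamma,f^*\bot\vdash\Delta$. The right premise of the cut above shows that this is not admissible in the cut-free system.
\end{remark}

\begin{proposition}
White's rules do not have cut elimination over the 2-category of countable posets, or of countable categories, with their ordinary comma objects.
\end{proposition}
\begin{proof}
Let $g\sqsubseteq f$ be the two points of the chain $0<1$. The comma object for $fp\sqsubseteq gq$ is empty, with projection $p:\emptyset\to1$. Put $Q=\ex_g\top$. Then the sequents
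\[ \vdash g^*Q,\qquad g^*Q\vdash g^*\bot,f^*Q,\qquad f^*Q\vdash\ex_p\top \]
are derivable. The first follows by $\ex\mathrm R$ with $\tau=\id$. The second follows by $\sqsubseteq\!\mathrm{LR}$ from the axiom $f^*Q\vdash f^*\bot,f^*Q$. The third follows by $\ex\mathrm L$ from $q^*\top\vdash p^*\ex_p\top$, which again comes from $\ex\mathrm R$.

Two cuts give the positive sequent $\vdash g^*\bot,\ex_p\top$. Taking connected components is a frame in which all morphisms are total and $\emptyset$ has no worlds. It refutes this sequent.
\end{proof}

Functors of the connected-components kind are used in a similar way, against Beck--Chevalley for pullbacks, by \citet[\S3.2]{AG}.

\subsection{Evaluation}

The two counterexamples correspond to the two conditions of Definition~\ref{def:exact}. White's weak comma squares are exact, but do not record failure when there are non-total maps. Ordinary comma squares need not be exact.

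White values cut elimination as a sign that the rules fix the meaning of the connectives. Theorem~\ref{thm:main} supports that view: over a given base, all our finitary calculi with cut elimination define the same logic, whichever squares and whichever left rule they use.

Our results have three limitations. Necessity is proved only for finitary systems. The proof of sufficiency is semantic, and gives no bound on the size of the cut-free derivation. Finally, we treat derivability, as White's theorem does, and not the identity of proofs; this is why only the existence of 2-cells matters.

\end{document}
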